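# Tight query bounds for deterministically matching the greedy ratio under a small cardinality constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm maximizes a monotone submodular function over the $r$-element subsets of an $n$-element ground set to within a factor $\alpha_r = 1-(1-1/r)^r$, using at most $nr$ value queries. Thresholding algorithms need only a nearly linear number of queries, but they lose an $\epsilon$ in the ratio. We prove that when $r$ is small compared to $n$, no deterministic algorithm can be asymptotically faster than greedy without such a loss.

We first show that every deterministic algorithm with ratio $\alpha_r$ makes at least $nr-O(r^6\sqrt n)$ queries. Hence for $r=o(n^{1/10})$ the greedy algorithm is optimal among these algorithms, including the leading constant.

The main theorem allows an inverse-polynomial loss. For sufficiently large $r$ and $n\ge r^6$, every deterministic algorithm with ratio $\alpha_r-1/(500r^2)$ makes $\Omega(nr)$ queries. A known randomized algorithm attains this ratio in expectation with $O(n\log r)$ queries. Our bounds do not apply to the ratio $1-1/e$, which lies $\Theta(1/r)$ below $\alpha_r$.

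## 1 Introduction

Choosing influential members of a network [5] and placing sensors [6] are two of many tasks of the form
$$\max\{f(S): S\subseteq E,\ |S|\le r\},$$
where $f$ is monotone and submodular and $|E|=n$. Evaluating $f$ is usually the expensive step, so algorithms are compared by the number of values they request.

The basic results date from 1978. Nemhauser, Wolsey and Fisher [12] proved that the greedy algorithm has ratio
$$\alpha_r=1-(1-1/r)^r .$$
It scans the ground set once for each element it selects, for a total of at most $nr$ queries. Nemhauser and Wolsey [11] proved that for fixed $r$, no algorithm with $O(n)$ queries has a better ratio. This leaves open whether all $r$ scans are needed. Lazy evaluation [9] avoids most of them in practice, but it does not improve the worst case.

Badanidiyuru and Vondrák [1] removed the factor $r$ by a deterministic algorithm with geometrically decreasing thresholds. It makes $O(\frac n\epsilon\log\frac n\epsilon)$ queries and loses $\epsilon$ in the ratio. Their paper began a line of work that has recently reached nearly linear query complexity for arbitrary matroids [15]. For a cardinality constraint, the following is known.

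- Deterministically, $O(n/\epsilon)$ queries suffice for the ratio $1-1/e-\epsilon$ [7, 8]; see also [3]. The cost returns to $nr$ when $\epsilon$ reaches $1/r$.
- With randomization, $O(n\log\frac1\epsilon)$ queries suffice [10, 2], so very high accuracy is cheap.
- Every constant ratio requires $\tilde\Omega(n)$ queries, even with randomization [13]; see also [7, 8].
- The closest work to ours is by Jiang, Chen, Zhang, Yang and Chen [4]. They prove that a deterministic $(1-1/e)$-approximation needs $\Omega(n^{4/3})$ queries when $r=\lfloor n^{2/3}\rfloor$. For this value of $r$ their bound is $\Omega(n\sqrt r)$, a factor $\sqrt r$ below the cost of greedy.

We ask whether a deterministic algorithm can keep the guarantee of greedy and still be faster. For $r$ up to a fixed power of $n$, the answer is no.

**Our results.** All bounds are unconditional. The algorithm may query infeasible sets, may compute without limit between queries, and may be told the optimal value in advance.

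**The exact ratio.** A short adversary argument determines the query complexity up to lower-order terms.

THEOREM 1.1. *Let $2\le r\le n$. A deterministic algorithm with ratio $\alpha_r$ for maximizing a monotone submodular function subject to $|S|\le r$ makes at least $nr-O(r^6\sqrt n)$ queries in the worst case. In particular, for $r=o(n^{1/10})$ the optimal number of queries is $(1-o(1))nr$.*

For fixed $r$ and large $n$, therefore, not even a constant fraction of one scan can be saved.

**Ratios close to $\alpha_r$.** The instances behind Theorem 1.1 force a loss that is only exponentially small in $r$. The main theorem shows that $\Omega(nr)$ queries remain necessary when an inverse-polynomial loss is allowed.

THEOREM 1.2. *There is a constant $r_0$ such that the following holds for all $r\ge r_0$ and $n\ge r^6$. A deterministic algorithm with ratio $\alpha_r-\frac1{500r^2}$ for maximizing a monotone submodular function subject to $|S|\le r$ makes more than $nr/250$ queries in the worst case.*

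The stochastic greedy algorithm [10] with parameter $\eta$ makes $O(n\log\frac1\eta+r)$ queries. Its expected ratio is at least $1-(1-(1-\eta)/r)^r\ge\alpha_r-\eta$ (see [4, Section 1.3] for this form of the guarantee). Taking $\eta=1/(500r^2)$ gives a separation.

COROLLARY 1.3. *For $r\ge r_0$ and $n\ge r^6$, the deterministic query complexity of the ratio $\alpha_r-\frac1{500r^2}$ is $\Theta(nr)$. A randomized algorithm attains this ratio in expectation with $O(n\log r)$ queries.*

| Ratio | Range | Deterministic upper bound | Deterministic lower bound |
|---|---|---|---|
| $\alpha_r$ | $2\le r=o(n^{1/10})$ | $nr$ [12] | $(1-o(1))nr$ (Theorem 1.1) |
| $\alpha_r-\frac1{500r^2}$ | $r_0\le r\le n^{1/6}$ | $nr$ [12] | $\Omega(nr)$ (Theorem 1.2) |
| $1-1/e$ | $r=\lfloor n^{2/3}\rfloor$ | $nr$ [12] | $\Omega(n\sqrt r)$ [4] |

Figure 1: Query bounds for a cardinality constraint.

**What we do not prove.** Since $\alpha_r-(1-1/e)=\Theta(1/r)$, our theorems do not reach the ratio $1-1/e$. They do not decide whether $O(n/\epsilon)$ is optimal for $1-1/e-\epsilon$. They also do not subsume [4], which treats a lower ratio and a larger $r$.

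**Our techniques.** We start from a variant of the hard function of Nemhauser and Wolsey [11]. As in [4], the adversary answers queries with values slightly off a reference curve. Only afterwards does it choose a hidden optimum $O$ and extend its answers to a submodular function. Three ideas lead to tight bounds.

*Independent stars:* Call a set $Y$ disjoint from $O$, together with the sets $Y\cup\{o\}$ for $o\in O$, a star. We show that sufficiently small perturbations can be chosen separately on each star. Apart from size bounds, the only condition is that adding a random element of $O$ does not increase the expected perturbation. This turns the lower bound into a labelling game.

*Rewarding only long scans:* The adversary lets the algorithm progress from $Y$ only after $\Omega(n)$ one-element extensions of $Y$ have been queried. Two sets have at most one such extension in common, so scans cannot share their cost.

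*Tokens:* For Theorem 1.2, the labels within a star must stay close to each other, although they may be fixed at very different times. We store progress in sets called tokens. A new token is allowed only if few earlier queries contain it, and none of those is already out of date. Every old label then stays within one step of its current value.

**Organization.** Section 2 collects notation and elementary facts. Section 3 proves the extension lemma. Section 4 proves Theorem 1.1, and Section 5 proves Theorem 1.2.

## 2 Preliminaries

**Notation.** We write $S+e$ for $S\cup\{e\}$. Throughout, $r\ge2$ and $\lambda=1-1/r$, so that $\alpha_r=1-\lambda^r$. We have $\lambda^r\ge1/4$, and $1-j/r\le\lambda^j\le e^{-j/r}$ for integers $j\ge0$. For $y\ge0$, the notation $x\in(1\pm\tau)y$ means $(1-\tau)y\le x\le(1+\tau)y$.

**Submodular functions.** A function $f:2^E\to\mathbb R$ is monotone if $f(S)\le f(T)$ for $S\subseteq T$. It is submodular if $f(S+e)-f(S)\ge f(T+e)-f(T)$ for $S\subseteq T$ and $e\notin T$. All our instances satisfy $f(\emptyset)=0$.

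**Algorithms.** A deterministic algorithm chooses each query, and finally its output, as a function of the earlier answers. We assume that it never repeats a query and never queries $\emptyset$. We also assume that it respects its query bound on every sequence of answers; otherwise we stop it and output $\emptyset$. At the price of one extra query, its output is contained in a queried set of size exactly $r$.

**Leaves.** The leaves of a set $Y$ are the sets $Y+e$ with $e\notin Y$.

We need two facts. The first is standard; for its first part see [14, Theorem 44.1].

LEMMA 2.1. *A function $f$ is submodular if and only if $f(S+e)+f(S+e')\ge f(S)+f(S+e+e')$ for all $S$ and all distinct $e,e'\notin S$. If $f$ is monotone and submodular, then so is $\min\{f,c\}$ for every constant $c$.*

LEMMA 2.2. *If distinct sets $Y,Y'$ have a common leaf $Y+e=Y'+e'$, then $e\in Y'$ and this leaf is $Y\cup Y'$. Consequently, if each of $t$ distinct sets has at least $s$ leaves in a family $\mathcal Q$, then $|\mathcal Q|\ge ts-\binom t2$.*

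*Proof.* Since $Y\ne Y'$, we have $e\ne e'$ and hence $e\in Y'$. Thus $Y+e\subseteq Y\cup Y'\subseteq Y+e$. In particular, two sets share at most one leaf, and inclusion–exclusion gives the bound. ∎

## 3 Extending the answers to a submodular function

Both adversaries give answers of the same form. Fix $\delta\in(0,1/4)$ and put $L=\lceil r\ln(2/\delta)\rceil$, so that $L>r$. Call a set *small* if it has fewer than $L$ elements.

A query that is not small is answered by $1-\delta$. A small query $S$ receives a real *label* $h(S)$ and is answered by
$$\min\{1-\delta,\ 1-\lambda^{|S|}(1+h(S))\}.\tag{1}$$
A positive label means that $S$ falls short of the curve $1-\lambda^{|S|}$ guaranteed by greedy when the optimum is 1.

For a set $O$ of size $r$, let $\mathcal D_O=\{S\subseteq E:|S\cap O|\le1\}$. This family is partitioned into the *stars*
$$\{Y\}\cup\{Y+o:o\in O\},\qquad Y\subseteq E\setminus O.$$
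We call $h:\mathcal D_O\to\mathbb R$ *valid* if $h(\emptyset)=0$ and every star satisfies three conditions.

- **(V1)** Each of its labels has absolute value at most $1/(8r^2)$.
- **(V2)** Any two of its labels differ by at most $1/(8r^3)$.
- **(V3)** The average $\bar h(Y)=\frac1r\sum_{o\in O}h(Y+o)$ is at most $h(Y)$.

No condition relates labels in different stars.

LEMMA 3.1. *For every valid $h$ there is a monotone submodular function $g:2^E\to[0,1]$ such that $g(\emptyset)=0$, $g(O)=1$, and*
$$g(S)=1-\lambda^{|S|}(1+h(S))\ \text{ for } S\in\mathcal D_O,\qquad g(S)\ge1-2\lambda^{|S|}\ \text{ for all } S\subseteq E.$$

*Proof.* For $Y\subseteq E\setminus O$ and $o\in O$, define
$$w_o(Y)=\frac{\lambda^{|Y|}}r\Big(1+h(Y+o)+r\big(\bar h(Y)-h(Y+o)\big)\Big).$$
We set $g=1-\rho$, where
$$\rho(Y)=\lambda^{|Y|}(1+h(Y)),\qquad \rho(Y\cup A)=\sum_{o\in O\setminus A}w_o(Y)\quad\text{for }\emptyset\ne A\subseteq O.$$
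Then $g(\emptyset)=0$, and $g(S)=1$ whenever $S\supseteq O$. Since $\sum_{o\in O}w_o(Y)=\lambda^{|Y|}(1+\bar h(Y))$, we get
$$\rho(Y+o)=\lambda^{|Y|}(1+\bar h(Y))-w_o(Y)=\lambda^{|Y|+1}(1+h(Y+o)).$$
So $g$ has the prescribed values on $\mathcal D_O$.

For $o\in O\setminus A$, write $D_o(Y,A)=\rho(Y\cup A)-\rho(Y\cup A+o)$. If $A\ne\emptyset$, then $D_o(Y,A)=w_o(Y)$. If $A=\emptyset$, then
$$D_o(Y,\emptyset)=\frac{\lambda^{|Y|}}r\Big(1+h(Y+o)+r\big(h(Y)-h(Y+o)\big)\Big)=w_o(Y)+\lambda^{|Y|}\big(h(Y)-\bar h(Y)\big).\tag{2}$$
Put $\tau=1/(4r^2)$. By (V1) and (V2), for all $A\subseteq O$ and $o\in O\setminus A$,
$$D_o(Y,A)\in(1\pm\tau)\frac{\lambda^{|Y|}}r,\qquad \rho(Y\cup A)\in(1\pm\tau)\lambda^{|Y|}\Big(1-\frac{|A|}r\Big).\tag{3}$$

By Lemma 2.1, submodularity of $g$ follows once we show that
$$\Delta=\rho(S)-\rho(S+e)-\rho(S+e')+\rho(S+e+e')\ge0$$
for $S=Y\cup A$ and distinct $e,e'\notin S$. There are three cases.

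- Neither element is in $O$. By (3),
$$\Delta\ge\lambda^{|Y|}\Big(1-\frac{|A|}r\Big)\big((1-\lambda)^2-\tau(1+\lambda)^2\big)\ge0,$$
because $(1-\lambda)^2=4\tau$.
- Exactly one is in $O$, say $e$. By (3),
$$\Delta=D_e(Y,A)-D_e(Y+e',A)\ge\frac{\lambda^{|Y|}}r\Big(\frac1r-\tau(1+\lambda)\Big)\ge0.$$
- Both are in $O$. Then $\Delta=D_e(Y,A)-D_e(Y,A+e')$. This is zero if $A\ne\emptyset$. If $A=\emptyset$, it is nonnegative by (2) and (V3).

For monotonicity, an element of $O$ has positive marginal value by (3). An element outside $O$ has marginal value zero at $S\cup O$. By submodularity its marginal value at $S$ is nonnegative.

Finally, (3) and $1-|A|/r\le\lambda^{|A|}$ give $0\le\rho(S)\le2\lambda^{|S|}$. ∎

The next claim is the form in which we use the lemma.

CLAIM 3.2. *Run a deterministic algorithm against an adversary that answers as above. Suppose that:*

1. *for some $r$-element set $O$, all small queries lie in $\mathcal D_O$ and their labels extend to a valid $h$;*
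2. *every queried set of size $r$ has label at least $\gamma>0$.*

*Then there is a monotone submodular instance with optimum $1-\delta$ on which the ratio of the algorithm is at most $\alpha_r-\gamma/4+\delta$.*

*Proof.* Take $g$ from Lemma 3.1 and let $f=\min\{g,1-\delta\}$. This function is monotone and submodular, and its optimum is $f(O)=1-\delta$. It agrees with (1) on all small queries. If $|S|\ge L$, then $g(S)\ge1-2e^{-L/r}\ge1-\delta$, so it agrees with the other answers as well.

The algorithm therefore makes the same run on $f$. Its output lies in a queried set of size $r$, so the output has value
$$v\le1-\lambda^r(1+\gamma)\le\alpha_r-\gamma/4.$$
Since $v\le1-\delta$, the ratio is $v/(1-\delta)=v+\delta v/(1-\delta)\le v+\delta$. ∎

Below, $\delta$ depends only on $r$. This is why knowing the optimal value does not help the algorithm.

## 4 The exact greedy ratio

In this section we prove Theorem 1.1. Set
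$$u=\frac1{8r^{r+3}},\qquad\delta=\frac u8,\qquad m=\big\lceil2r^{3/2}L\sqrt n\,\big\rceil,$$
so that $L=O(r^2\log r)$. Suppose that the algorithm makes $q\le r(n-rm)$ queries, including the extra query of Section 2. In particular, $n>rm$.

A set becomes *saturated* once $n-m$ of its leaves have appeared as small queries. The empty set is *good*. Each small query is declared good or bad as follows.

---

**Algorithm 1** Adversary for the exact ratio

**Input:** A small query $S$.
**Output:** Its label $h(S)$.

1. **if**, before this query, $S$ is not saturated and is a leaf of a good saturated set **then**
2. &emsp;declare $S$ good and **return** $u(1-r^{|S|})$
3. **else**
4. &emsp;declare $S$ bad and **return** $u$

---

At the end of the run, let $U$ be the union of the good sets. For a good set $Y$, let
$$N_Y=\{e\notin Y: Y+e\text{ is a bad query}\}.$$

CLAIM 4.1. *Every good set has size at most $r-1$. Moreover, $|U|\le(r-1)m$, and $|N_Y|\le n-m+r$ for every good $Y$.*

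*Proof.* If $r$ sets were saturated, Lemma 2.2 would give $q\ge r(n-m)-\binom r2>r(n-rm)$. So at most $r-1$ sets are saturated. A good set of size $j$ has saturated subsets of sizes $0,1,\dots,j-1$, and hence $j\le r-1$.

At most $m$ leaves of a set are queried after it becomes saturated. Thus there are at most $(r-1)m$ nonempty good sets. Each of them adds at most one element to $U$.

A good set $Y$ is unsaturated when it becomes good. At most $n-m$ of its leaves are queried up to the moment it becomes saturated. A leaf queried afterwards is bad only if that leaf is itself saturated, and there are fewer than $r$ such leaves. ∎

CLAIM 4.2. *There is an $r$-element set $O$ such that no small query contains two elements of $O$, and $O\not\subseteq N_Y$ for every good $Y$.*

*Proof.* For $e\notin U$, let $d(e)$ be the number of good sets $Y$ with $e\in N_Y$. By Lemma 2.2, distinct pairs $(Y,e)$ with $Y$ good and $e\notin U$ give distinct sets $Y+e$. Hence $\sum_{e\notin U}d(e)\le q$. At most $q/r\le n-rm$ of these elements have $d(e)\ge r$. By Claim 4.1, at least $m$ elements outside $U$ have $d(e)\le r-1$.

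Choose $o_1$ uniformly among them. Let $Y_2,\dots,Y_t$, with $t\le r$, be the good sets for which $o_1\in N_{Y_i}$. Choose $o_i$ uniformly from $E\setminus N_{Y_i}$ for $2\le i\le t$, and uniformly from $E$ for $t<i\le r$. By construction, no $N_Y$ contains all of $o_1,\dots,o_r$.

Conditioned on the earlier choices, each $o_i$ is uniform on a set of size at least $m-r\ge m/2$. The probability that two choices coincide is at most $r^2/m\le1/4$. The probability that two choices lie in a common small query is at most
$$q\binom r2\Big(\frac{2L}m\Big)^2\le\frac{2nr^3L^2}{m^2}\le\frac12.$$
Some outcome avoids both events, and we take $O=\{o_1,\dots,o_r\}$. ∎

*Proof of Theorem 1.1.* Take $O$ from Claim 4.2 and put $h(\emptyset)=0$. We complete the labels star by star. If $Y\subseteq E\setminus O$ is good, each unlabelled leaf $Y+o$ receives $u(1-r^{|Y|+1})$. Every other unlabelled member of $\mathcal D_O$ receives $u$.

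All labels lie in $[u(1-r^r),u]$. This interval contains $0$ and has length $1/(8r^3)$, which proves (V1) and (V2).

For (V3), let $Y\subseteq E\setminus O$. If $Y$ is not good, then $h(Y)=u$ is the largest possible label. If $Y$ is good, some $o\in O$ lies outside $N_Y$, and then $h(Y+o)=u(1-r^{|Y|+1})$. The other $r-1$ leaves of the star have label at most $u$, so
$$\bar h(Y)\le u(1-r^{|Y|})=h(Y).$$

By Claim 4.1, every queried set of size $r$ has label $u$. Claim 3.2 now gives an instance on which the ratio is at most $\alpha_r-u/8$. After discounting the extra query, an algorithm with ratio $\alpha_r$ must make at least
$$nr-r^2m=nr-O(r^6\sqrt n)$$
queries. The greedy algorithm supplies the upper bound $nr$. ∎

## 5 Ratios close to the greedy ratio

Algorithm 1 needs an exponentially small $u$ because one bad element cancels all earlier progress. The rewards must then grow geometrically to maintain (V3).

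To prove Theorem 1.2, we give each set an integer *level* that counts rewards. Adding an element never lowers the level, and each reward raises it by one. The difficulty is that a set may be queried long before the rewards inside it are granted. Its label cannot be changed later, yet by (V2) it must stay close to the other labels in its star.

Throughout this section, $r$ is sufficiently large and $n\ge r^6$. Set
$$u=\frac1{20r^3},\qquad\delta=\frac1{1000r^2},\qquad s=\Big\lceil\frac n{50}\Big\rceil,$$
so that $L=O(r\log r)$. Suppose that the algorithm makes $q\le nr/250+1$ queries, including the extra one.

### 5.1 The adversary

The adversary maintains two collections.

- A *token* is a set together with a nonnegative integer height. Initially the only token is $\emptyset$, with height $0$. The current level $b(S)$ is the largest height of a token contained in $S$. Tokens are never removed, so levels never decrease.
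- A *recorded* set $S$ has a frozen level $b^*(S)$, equal to $b(S)$ at the moment it was recorded. Initially only $\emptyset$ is recorded.

---

**Algorithm 2** Raise

**Input:** A set $Y$.

1. Record $Y$ if it is not yet recorded.
2. $\ell\leftarrow b(Y)$.
3. **for all** $e\notin Y$ **do**
4. &emsp;**if** at most $rL$ recorded sets contain $Y+e$, and all of them have frozen level at least $\ell$ **then**
5. &emsp;&emsp;create the token $Y+e$ with height $\ell+1$.

---

**Algorithm 3** Token adversary

**Input:** A small query $S$.
**Output:** Its label $h(S)$.

1. Record $S$ if it is not yet recorded.
2. **for all** $Y$ such that $S$ is the $s$-th queried leaf of $Y$ **do**
3. &emsp;Raise$(Y)$.
4. **return** $u\big(\tfrac12\min\{|S|,r\}-b^*(S)\big)$.

---

We call $Y$ *raised* if Raise$(Y)$ is executed. This happens at most once for each $Y$. All recorded sets are small.

CLAIM 5.1. *At most $r/4$ sets are raised. Every level is at most $r/4$, and at most $nr/200$ sets are recorded.*

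*Proof.* If $t=\lfloor r/4\rfloor+1$ sets were raised, Lemma 2.2 would give
$$q\ge t\Big(s-\frac t2\Big)\ge\frac{nr}{200}-\frac{r^2}8>\frac{nr}{250}+1,$$
a contradiction. Each call to Raise increases the largest height by at most one, which bounds the levels. The number of recorded sets is at most $1+q+r/4\le nr/200$. ∎

### 5.2 Analysis of the levels

Let $B(S)$ denote the level of $S$ at the end of the run. We first show that frozen levels are never far out of date.

CLAIM 5.2. *Let $W$ be a token of height $\ell$. At any time after its creation, at most $rL$ recorded supersets of $W$ have frozen level below $\ell$, and none has frozen level below $\ell-1$. Consequently, every recorded set $S$ satisfies*
$$B(S)-1\le b^*(S)\le B(S).$$

*Proof.* The first statement is trivial for the initial token. For any other token, a superset recorded after the creation of $W$ has frozen level at least $\ell$. The supersets recorded earlier are exactly those examined in line 4 of Raise. There are at most $rL$ of them, and each has frozen level at least $\ell-1$.

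Applying this to a token of height $B(S)$ contained in $S$ gives $b^*(S)\ge B(S)-1$. The other inequality holds because levels never decrease. ∎

CLAIM 5.3. *If $e$ belongs to no raised set, then $B(Y)\le B(Y+e)\le B(Y)+1$ for every $Y$ not containing $e$.*

*Proof.* The first inequality is immediate. For the second, consider a token $W\subseteq Y+e$. If $e\notin W$, its height is at most $B(Y)$.

Otherwise, $W=Y'+e'$ was created by Raise$(Y')$. Since $e\notin Y'$, we have $e'=e$ and $Y'\subseteq Y$. The height of $W$ is therefore at most $B(Y')+1\le B(Y)+1$. ∎

For every set $Y$, put $c(Y)=b^*(Y)$ if $Y$ is recorded, and $c(Y)=B(Y)$ otherwise. The elements whose leaves were frozen without a reward form the set
$$N_Y=\{e\notin Y: Y+e\text{ is recorded and }b^*(Y+e)\le c(Y)\}.$$
The next claim shows that these sets are small, despite the restriction in line 4 of Raise.

CLAIM 5.4. *We have $|N_Y|\le n/25$ for every $Y$, and $\sum_Y|N_Y|\le nrL/200$.*

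*Proof.* Each recorded set is a leaf of fewer than $L$ sets. Together with Claim 5.1, this proves the second bound.

A recorded leaf is either a query or a raised set. If $Y$ is not raised, it thus has at most $s+r/4\le n/25$ recorded leaves.

Suppose that $Y$ is raised, and let $\ell$ be its level in that call. Then $c(Y)\le\ell$. If the call creates the token $Y+e$, and $Y+e$ is recorded only later, then $b^*(Y+e)\ge\ell+1$ and $e\notin N_Y$. Every $e\in N_Y$ is therefore of one of three kinds, determined at the time of the call.

- *The set $Y+e$ is already recorded.* There are at most $s+r/4$ such elements.
- *More than $rL$ recorded sets contain $Y+e$.* The sizes of all recorded sets add up to at most $nrL/200$. So there are at most $n/200$ such elements.
- *A recorded set of frozen level below $\ell$ contains $Y+e$.* The set $Y$ contains a token of height $\ell$. By Claim 5.2, at most $rL$ recorded supersets of $Y$ have frozen level below $\ell$. They cover at most $rL^2$ elements.

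The total is at most $n/50+1+r/4+n/200+rL^2$. This is at most $n/25$, because $n\ge r^6$ and $L=O(r\log r)$. ∎

### 5.3 Choosing the hidden optimum

CLAIM 5.5. *There is an $r$-element set $O$ such that:*

1. *$O$ is disjoint from every raised set;*
2. *no recorded set contains two elements of $O$;*
3. *$|O\cap N_Y|\le r/4$ for every $Y\subseteq E$.*

*Proof.* Choose $O$ uniformly at random. By Claim 5.1, the first property fails with probability at most $r^2L/(4n)$. The second fails with probability at most
$$\frac{nr}{200}\binom L2\Big(\frac rn\Big)^2\le\frac{r^3L^2}{400n}.$$

For the third, let $j=\lceil r/4\rceil$ and $p_Y=|N_Y|/n$. Claim 5.4 gives $p_Y\le1/25$, so $11p_Y\le1/2$. Since $\binom rj\le(er/j)^j\le11^j$,
$$\Pr\big[|O\cap N_Y|\ge j\big]\le\binom rj p_Y^{\,j}\le(11p_Y)^j\le11p_Y\,2^{1-j}.$$
Claim 5.4 also gives $\sum_Yp_Y\le rL/200$. Hence the third property fails with probability at most $rL\,2^{-r/4}$.

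All three bounds tend to zero as $r\to\infty$, uniformly over $n\ge r^6$. ∎

*Proof of Theorem 1.2.* Take $O$ from Claim 5.5. We assign an integer $\beta(S)$ to every $S\in\mathcal D_O$. For $Y\subseteq E\setminus O$ and $o\in O$, let
$$\beta(Y)=c(Y),\qquad
\beta(Y+o)=\begin{cases}b^*(Y+o)&\text{if }Y+o\text{ is recorded},\\ c(Y)+1&\text{otherwise.}\end{cases}$$
Define $h(S)=u\big(\frac12\min\{|S|,r\}-\beta(S)\big)$. All small queries lie in $\mathcal D_O$, and $h$ agrees with their labels. Also $h(\emptyset)=0$.

Fix $Y\subseteq E\setminus O$. By Claim 5.2, $c(Y)\in\{B(Y)-1,B(Y)\}$. Since $O$ avoids the raised sets, Claims 5.2 and 5.3 give
$$B(Y)-1\le\beta(S)\le B(Y)+1\quad\text{for every }S\text{ in the star of }Y.\tag{4}$$
We check the three conditions.

- **(V1)** We have $0\le\beta\le r/4+1$, so $|h|\le ur\le1/(8r^2)$.
- **(V2)** By (4), two labels in the star differ by at most $u(2+\frac12)=1/(8r^3)$.
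- **(V3)** If $o\notin N_Y$, then $\beta(Y+o)\ge c(Y)+1$. If $o\in N_Y$, then (4) gives $\beta(Y+o)\ge c(Y)-1$. At most a quarter of $O$ lies in $N_Y$, so the average of $\beta(Y+o)$ is at least $c(Y)+\frac12$. The size term grows by at most $\frac12$, and hence $\bar h(Y)\le h(Y)$.

Thus $h$ is valid. By Claim 5.1, every queried set of size $r$ has label at least $u(r/2-r/4)=1/(80r^2)$. Claim 3.2 gives an instance on which the ratio is at most
$$\alpha_r-\frac1{320r^2}+\frac1{1000r^2}<\alpha_r-\frac1{500r^2}.$$
So no deterministic algorithm with at most $nr/250$ queries attains the stated ratio. ∎
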